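# The Cost of Geometry in Bases Built over Wavelet Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal bandelets recombine the wavelet coefficients of each scale with an operator selected by a geometric code. This paper determines how long such a code must be. Consider any $2^B$ orthonormal bases obtained by transforming separately each scale of a separable wavelet basis whose generators decay at least quadratically. For $\alpha>1$ and $1\le B\le M$, some image with a single $\mathrm C^\alpha$ edge has a squared $M$-term error of at least $cB^{1-\alpha}M^{-1}$ in all these bases. If the wavelets are not band-limited, the bound persists when a bounded number of consecutive scales may be mixed. For compactly supported $\mathrm C^\alpha$ wavelets with at least $\alpha+1$ vanishing moments, a variant of bandelets attains this order over a uniform class of blurred, piecewise $\mathrm C^\alpha$ images.

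## 1 Introduction

Mallat and Peyré [12] asked whether the regularity of edges can be captured by a second transform acting on wavelet coefficients. Their bandelet bases show that it can: an image that is $\mathrm C^\alpha$ away from $\mathrm C^\alpha$ curves is approximated from $M$ parameters with a squared error $O(M^{-\alpha})$. Some of these parameters are coefficients, and the others describe the geometry that selects the basis. For $\alpha=2$, the curvelets of Candès and Donoho [2] reach the same rate, up to logarithms, with no geometric code. One may therefore hope that a better second transform would make most of this code unnecessary.

We prove that no such transform exists. Fix compactly supported $\mathrm C^\alpha$ wavelets with at least $\alpha+1$ vanishing moments, where $\alpha>1$. Let $E(M,B)$ be the smallest worst-case squared error achievable with $M$ coefficients in a basis chosen among $2^B$, when each basis vector combines wavelets of one scale. The combinations are otherwise arbitrary. Over a uniform class of geometrically regular images,

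$$E(M,B)\asymp B^{1-\alpha}M^{-1}\qquad(1\le B\le M).\tag{1.1}$$

The rate $M^{-\alpha}$ thus requires a number of geometric bits proportional to $M$. For $\alpha=2$, merely matching the curvelet bound $M^{-2}\log^3M$ requires of the order of $M/\log^3M$ bits. The upper bound in (1.1) is attained by a bandelet construction with a coarsely quantized flow, so this construction is optimal for every such budget.

The obstruction comes from aliasing. A plane wave of frequency $(-\xi,\omega)$ is a superposition of parallel edges of slope $\xi/\omega$. Subsampling ties it to the frequencies $(-\xi,\omega+2\pi k)$, which correspond to other slopes, and a vector cannot be elongated along two slopes at once. Near the horizontal direction, this conflict keeps its strength however narrow the range of slopes is. Since $B$ bits determine the slope of a $\mathrm C^\alpha$ curve only up to $B^{1-\alpha}$, the second transform can gain at most a factor $B^{\alpha-1}$.

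Section 4 turns this conflict into an inequality for one frame. Section 5 extends it to exponentially large dictionaries by concentration of measure. Section 6 states the main theorems, including the dependence on the number of scales that may be mixed. Section 7 shows that band-limited wavelets are a true exception once several scales are mixed.

## 2 Hierarchical Approximation of Geometrically Regular Images

### 2.1 Image Model

Throughout, $\alpha>1$. A function is $\mathrm C^\alpha$ if it has $\lceil\alpha\rceil-1$ bounded derivatives, the last ones being Hölder of exponent $\alpha+1-\lceil\alpha\rceil$. We use a uniform version of the model of [11, 12], with a fixed constant $A$.

DEFINITION 2.1 The class $\mathcal F^\alpha$ consists of the images $f=\tilde f*h$ of the following form.

The kernel $h$ is either a Dirac mass, in which case $s=0$, or is supported in $[-s,s]^2$ with $0<s\le1$ and $\|h\|_{\mathrm C^\alpha}\le s^{-2-\alpha}$.

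The function $\tilde f$ is supported in $[0,1]^2$. In this square there are a nonempty set $Z$ of at most $A$ corners and at most $A$ arcs $\Gamma_i$ with endpoints in $Z$. Up to an exchange of coordinates, $\Gamma_i$ is the graph over an interval of a function $\gamma_i$ with $\|\gamma_i\|_{\mathrm C^\alpha(\mathbb R)}\le A$. Moreover:

- $\|\tilde f\|_{\mathrm C^\alpha}\le A$ on every open disc that meets no arc.
- The sets $U_i=\{x: A\operatorname{dist}(x,\Gamma_i)<\operatorname{dist}(x,Z)\}$ are disjoint.
- On $U_i$ one has $\tilde f=g_{i,0}+g_{i,1}1_{\{x_2<\gamma_i(x_1)\}}$, where $g_{i,0}$ and $g_{i,1}$ have norm at most $A$ in $\mathrm C^\alpha(\mathbb R^2)$.

The second condition quantifies the transversality of the edges.

The lower bounds only use simple images. Fix a smooth window $0\le g_*\le1$, supported in $(0,1)^2$ and equal to $1$ on $[\frac14,\frac34]^2$, and set

$$f_\gamma=g_*\,1_{\{x_2<\gamma(x_1)\}}.$$

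Let $\mathcal H^\alpha$ be the set of $f_\gamma$ such that $\gamma-\frac12$ is supported in $[\frac14,\frac34]$ and has $\mathrm C^\alpha$ norm at most $\frac14$. We take $A$ large enough that $\mathcal H^\alpha\subset\mathcal F^\alpha$.

### 2.2 Hierarchical Dictionaries

Let $\phi$ and $\psi$ be the real scaling function and wavelet of an orthonormal multiresolution, with

$$|\phi(t)|+|\psi(t)|\le C(1+|t|)^{-2},\qquad \int\phi=1.\tag{2.1}$$

Then $\sum_m\phi(t-m)=1$ almost everywhere. We write $\hat\phi(\omega)=\int\phi(t)e^{-i\omega t}dt$, and call $\phi$ *band-limited* if $\hat\phi$ has compact support.

Let $V_j$ and $W_j$ be the separable approximation and detail spaces of $\mathrm L^2(\mathbb R^2)$ at the scale $2^j$. Thus $V_{j-1}=V_j\oplus W_j$, and $W_j$ contains all three orientations.

DEFINITION 2.2 A family of vectors has *span* $K$ if each of them lies in the sum of $K$ consecutive spaces of the list $V_0,W_0,W_{-1},\dots$

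Orthogonal bandelet bases and wavelet packet bases have span $1$.

A *frame* will mean a countable family $\mathcal B$ of real functions such that

$$\kappa\|f\|^2\le\sum_{b\in\mathcal B}|\langle f,b\rangle|^2\le\|f\|^2,\tag{2.2}$$

where $\kappa>0$ is fixed. In particular $\|b\|\le1$. For a finite dictionary $\mathcal D$ of frames, put

$$e_M(f,\mathcal B)^2=\inf_{\operatorname{Card}(S)\le M}\ \sum_{b\notin S}|\langle f,b\rangle|^2,\qquad e_M(f,\mathcal D)=\min_{\mathcal B\in\mathcal D}e_M(f,\mathcal B).$$

For an orthonormal basis, $e_M$ is the best $M$-term error. For a redundant frame it measures the discarded coefficients, and our statements on frames concern only this quantity. It is the $\ell^2$ distance from the coefficient sequence to the $M$-sparse sequences. Hence it is $1$-Lipschitz in $f$, and

$$e_{2M}(f-f',\mathcal B)\le e_M(f,\mathcal B)+e_M(f',\mathcal B).\tag{2.3}$$

Finally, let

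$$E_K(M,B)=\inf_{\mathcal D}\ \sup_{f\in\mathcal F^\alpha}e_M(f,\mathcal D)^2,$$

where $\mathcal D$ ranges over all sets of at most $2^B$ orthonormal bases of span $K$. The dictionary may depend on $M$, $B$ and $\alpha$. The quantity in (1.1) is $E_1$.

## 3 Review of Related Bounds

### 3.1 Adaptive Representations

The rate $M^{-\alpha}$ was obtained with warped bandelets by Le Pennec and Mallat [11], and with orthonormal bases of span $1$ in [12]. The latter construction codes its geometry with $O(M\log M)$ bits. It therefore lies at one end of (1.1), while the wavelet rate $M^{-1}$ lies at the other. Our upper bound follows the polynomial approximation over bands of [12], with orthogonal bases of Alpert type [1].

### 3.2 Fixed Directional Transforms

The contourlets of Do and Vetterli [4] apply directional filters to the levels of a pyramid. Their approximation theorem assumes directional vanishing moments, and it is remarked in [12] that contourlets do not have the curvelet decay. The effect of pyramid aliasing on these filters is analyzed by Nguyen et al. [13]. Aliasing is also the classical explanation for the sensitivity of wavelets to translations [15]. Here it is converted into a lower bound for arbitrary adaptive transforms.

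### 3.3 Lower Bounds

Entropy and hypercube arguments [5, 9] identify the exponent $\alpha$, but they do not distinguish geometric bits from coefficients. Schäfer [14] proves limits on the rates of fixed curvelet-type systems with general anisotropic scalings. We know of no earlier bound that captures the joint dependence on $M$ and $B$ in (1.1).

Our proof uses two general ideas from elsewhere. Lemma 4.4 is an uncertainty principle in the spirit of Donoho and Stark [6], and Section 5 relies on the convex distance inequality of Talagrand [16].

## 4 Aliasing in Hierarchical Frames

### 4.1 Split Frames

We isolate the only property of hierarchical frames that the proof needs. Consider real functions $\rho_1,\rho_2$, a frequency $\omega_0$ and a number $Q\ge2$ such that, for $r=1,2$,

$$|\phi(t)|,\ |\rho_r(t)|\le Q(1+|t|)^{-2},\tag{4.1}$$

$$|\hat\rho_r(\omega_0)|=1,\qquad\sum_{|k|>Q}|\hat\rho_r(\omega_0+2\pi k)|^2\le\kappa/100,\tag{4.2}$$

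$$|\omega_0|\le Q,\qquad \operatorname{dist}(\omega_0,2\pi\mathbb Z)\ge1/Q,\qquad\kappa\ge1/Q.\tag{4.3}$$

These conditions are preserved when $Q$ increases.

DEFINITION 4.1 A frame is *split at the scale* $2^j$ if it is a disjoint union $\mathcal B_1\cup\mathcal B_2$, where each vector of $\mathcal B_r$ is orthogonal to all the functions

$$\phi(2^{-j}x_1-m_1)\,\rho_r(2^{-j}x_2-m_2),\qquad m\in\mathbb Z^2.$$

For a function $\rho$ with the decay (4.1), we use the Zak transform

$$\mathcal Z_\rho(t,\omega)=\sum_{m\in\mathbb Z}e^{-i\omega(t-m)}\rho(t-m).$$

It is $1$-periodic in $t$, with Fourier coefficients $\hat\rho(\omega+2\pi k)$. It is bounded, and Hölder of exponent $\frac12$ in $\omega$ uniformly in $t$, both with constants $O(Q)$.

PROPOSITION 4.2 *Suppose that $K=1$ or that $\phi$ is not band-limited. There exist $\rho_1,\rho_2,\omega_0,Q$ satisfying (4.1)–(4.3) for which every frame of span $K$ is split at every scale $2^j\le1$. If $\phi$ and $\psi$ are compactly supported and Hölder continuous, one can take $Q=2^{C_0K}$ with $C_0$ independent of $K$.*

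PROOF: The identity $|\hat\phi(\omega/2)|^2=|\hat\phi(\omega)|^2+|\hat\psi(\omega)|^2$ gives

$$\sum_{k\ge K-1}|\hat\psi(2^{-k}\omega)|^2=1-|\hat\phi(2^{1-K}\omega)|^2.$$

The function $\hat\phi$ is continuous, equals $1$ at the origin and tends to $0$ at infinity. Hence there is $\omega_0$ with $\hat\phi(\omega_0)\ne0$ and $|\hat\phi(2^{1-K}\omega_0)|<1$. For $K=1$ this follows from the intermediate value theorem. If $\phi$ is not band-limited, take $\omega_0$ large with $\hat\phi(\omega_0)\ne0$.

Thus $\hat\phi(\omega_0)\hat\psi(2^{-k}\omega_0)\ne0$ for some $k\ge K-1$. By continuity we may assume $\omega_0\notin2\pi\mathbb Z$. Set

$$\rho_1=\frac{\phi}{|\hat\phi(\omega_0)|},\qquad\rho_2(t)=\frac{2^k\psi(2^kt)}{|\hat\psi(2^{-k}\omega_0)|}.$$

Their Zak transforms are bounded, so (4.1)–(4.3) hold for large $Q$.

A vector of span $K$ is either orthogonal to $V_j$ or contained in $V_{j+1-K}$. In the first case it can be placed in $\mathcal B_1$. In the second it can be placed in $\mathcal B_2$, because $\rho_2(2^{-j}x_2-m_2)$ is a multiple of a wavelet of scale $2^{j-k}\le2^{j+1-K}$.

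In the compactly supported case, $\hat\psi$ is entire and has a zero of finite order $p$ at the origin. Fix a small $\omega_0>0$ such that $\hat\phi(\omega_0)\ne0$ and $|\hat\psi(\omega)|\ge c\,\omega^p$ on $(0,\omega_0]$, and take $k=K-1$. The functions $\rho_r$ then have supports in a fixed interval and $\mathrm C^\epsilon$ norms at most $2^{CK}$, for some fixed $\epsilon>0$. The same norm bound holds for $\mathcal Z_{\rho_r}(\cdot,\omega_0)$. By Jackson's inequality, the sum in (4.2) is at most $2^{C'K}Q^{-2\epsilon}$. This proves the last assertion. □

*Convention.* In the rest of Section 4 and in Section 5, $C$ and $1/c$, with or without indices, denote positive constants that depend only on $Q$ and $\alpha$. They are bounded by a power of $Q$ whose exponent depends only on $\alpha$.

### 4.2 Plane Waves and Their Aliases

Until the end of this section, $\mathcal B$ is a frame split at the scale $1$. For positive integers $\ell,H$, let $R=[0,\ell)\times[0,H)$ and

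$$e_{\xi,\omega}(x)=(\ell H)^{-1/2}\,1_R(x)\,e^{i(\omega x_2-\xi x_1)}.$$

The next lemma shows that this wave and its aliases must be represented by the same frame vectors.

LEMMA 4.3 *If $|\xi|$, $|\omega-\omega_0|$, $1/\ell$ and $1/H$ are at most $c$, then*

$$\sum_{0<|k|\le Q}\ \sum_{b\in\mathcal B}|\langle e_{\xi,\omega},b\rangle|\,|\langle e_{\xi,\omega+2\pi k},b\rangle|\ge c.\tag{4.4}$$

PROOF: The function

$$G_r(x)=(\ell H)^{-1/2}\sum_{m\in R\cap\mathbb Z^2}e^{i(\omega m_2-\xi m_1)}\phi(x_1-m_1)\rho_r(x_2-m_2)$$

is orthogonal to $\mathcal B_r$ and is a tensor product. By (4.1),

$$\Big|\sum_{m=0}^{H-1}e^{i\omega m}\rho_r(t-m)-1_{[0,H)}(t)\,e^{i\omega t}\mathcal Z_{\rho_r}(t,\omega)\Big|\le\frac{C}{1+\operatorname{dist}(t,\{0,H\})},$$

and the right side has $\mathrm L^2$ norm at most $C$. The same estimate applies to the horizontal factor, for which $\mathcal Z_\phi(t,0)=1$. Therefore

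$$\|G_r-e_{\xi,\omega}\,\mathcal Z_{\rho_r}(x_2,\omega_0)\|\le C\big(\ell^{-1/2}+H^{-1/2}+|\xi|^{1/2}+|\omega-\omega_0|^{1/2}\big).$$

Since $H$ is an integer, truncating the Fourier series of $\mathcal Z_{\rho_r}$ to $|k|\le Q$ adds an error of at most $\sqrt\kappa/10$, by (4.2). For small $c$, the function

$$\tilde G_r=\sum_{|k|\le Q}\hat\rho_r(\omega_0+2\pi k)\,e_{\xi,\omega+2\pi k}$$

thus satisfies $\|\tilde G_r-G_r\|\le\sqrt\kappa/4$. The upper frame bound gives

$$\sum_r\sum_{b\in\mathcal B_r}|\langle\tilde G_r,b\rangle|^2\le\kappa/8.$$

For $b\in\mathcal B_r$,

$$|\langle e_{\xi,\omega},b\rangle|\le|\langle\tilde G_r,b\rangle|+2Q\sum_{0<|k|\le Q}|\langle e_{\xi,\omega+2\pi k},b\rangle|.$$

Multiply by $|\langle e_{\xi,\omega},b\rangle|$ and sum over $b$. The left side becomes a number $X\ge\kappa$. By Cauchy–Schwarz, the first term on the right contributes at most $(X\kappa/8)^{1/2}\le X/2$. This proves (4.4). □

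### 4.3 Coefficients of a Random Strip

Let $z=(a,t)$ be uniformly distributed in $[-\theta,\theta]\times[0,H]$. For $0<\eta<1$, put $\Theta=1_{[0,1]}-\eta1_{[0,1/\eta]}$ and

$$u_z(x)=1_{[0,\ell)}(x_1)\,1_{[0,1]}(x_2-ax_1-t),\qquad v_z(x)=1_{[0,\ell)}(x_1)\,\Theta(x_2-ax_1-t).$$

The function $u_z$ is a strip of slope $a$, and $v_z$ is a modification with zero vertical mean. One has $\|v_z\|^2\le\ell$ and $\|u_z-v_z\|^2=\eta\ell$. The following lemma shows that a fixed fraction of the energy of $v_z$ is carried by coefficients whose size does not grow with $\ell$.

LEMMA 4.4 *For every $b\in\mathcal B$,*

$$\mathbb E\langle v_z,b\rangle^2\le\frac{2\pi}{\eta\theta H}\,\|b\|^2_{\mathrm L^2([0,\ell)\times\mathbb R)}.\tag{4.5}$$

*There are constants $c_1,c,C$, independent of $\eta$, such that if*

$$\eta\le c_1,\qquad\theta\le c,\qquad\ell\ge C,\qquad H\ge C(1+\theta\ell),\qquad\tau^2\ge C/(\eta\theta),$$

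*then*

$$\sum_{b\in\mathcal B}\mathbb E\min\big(\langle v_z,b\rangle^2,\tau^2\big)\ge c_1\ell.\tag{4.6}$$

PROOF: *Variance.* Write $y_b(z)=\langle v_z,b\rangle$ and $b_0=b\,1_{[0,\ell)\times\mathbb R}$. Extend $y_b$ to all $(a,t)\in\mathbb R^2$ by the same formula. Its Fourier transform in $t$ is $\overline{\hat\Theta(\omega)}\,\hat b_0(-a\omega,\omega)$.

Since $|\hat\Theta(\omega)|\le\min(2,|\omega|/\eta)$, we have $|\hat\Theta(\omega)|^2\le2|\omega|/\eta$. Plancherel's formula and the substitution $\xi=-a\omega$ give

$$\iint y_b^2\,da\,dt\le4\pi\eta^{-1}\|b_0\|^2.$$

Division by $2\theta H$ proves (4.5).

*Plane waves as superpositions of strips.* Let

$$\Omega=\Big[\frac{\theta}{4Q},\frac{\theta}{2Q}\Big]\times[\omega_0-c,\omega_0+c],$$

where $c\le1/(2Q)$ is small enough for Lemma 4.3. For $(\xi,\omega)\in\Omega$ and $|k|\le Q$, write $\omega^{(k)}=\omega+2\pi k$ and $\zeta(\omega)=\int_0^1e^{-i\omega t}dt$. By (4.3),

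$$\frac1{2Q}\le|\omega^{(k)}|\le C,\qquad|\zeta(\omega^{(k)})|\ge c,\qquad|\xi/\omega^{(k)}|\le\theta.$$

For a function $U$ of $z$, define

$$T_kU(\xi,\omega)=\frac1{\zeta(\omega^{(k)})\sqrt{\ell H}}\int_0^He^{i\omega^{(k)}t}\,U\big(\xi/\omega^{(k)},t\big)\,dt.$$

Applied to $z\mapsto u_z(x)$, this integral equals $e_{\xi,\omega^{(k)}}(x)$ unless $x_1\in[0,\ell)$ and $x_2$ is within $1+\theta\ell$ of $0$ or $H$. On that set the difference is at most $C(\ell H)^{-1/2}$. With $U_b(z)=\langle u_z,b\rangle$, the upper frame bound yields

$$\sum_b\big|T_kU_b(\xi,\omega)-\langle e_{\xi,\omega^{(k)}},b\rangle\big|^2\le C(1+\theta\ell)/H.$$

If $H/(1+\theta\ell)$ is large enough, (4.4) therefore implies

$$\sum_{0<|k|\le Q}\ \sum_b\operatorname{avg}_\Omega\big(|T_0U_b|\,|T_kU_b|\big)\ge c.\tag{4.7}$$

*Two estimates.* Substitute $a=\xi/\omega^{(k)}$ and apply Plancherel's formula in $t$. Since $|\Omega|\ge c\theta$, this gives

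$$\operatorname{avg}_\Omega|T_kU|^2\le C\ell^{-1}\,\mathbb E|U|^2.\tag{4.8}$$

For $k\ne0$, the map $(\xi,\omega)\mapsto(\xi/\omega,\xi/\omega^{(k)})$ is injective on $\Omega$, because the ratio of its two components determines $\omega$. Its Jacobian has modulus

$$\frac{2\pi|k|\,\xi}{(\omega\,\omega^{(k)})^2}\ge c\theta.$$

Moreover $|T_kU|\le C(\ell H)^{-1/2}\int_0^H|U(\xi/\omega^{(k)},t)|\,dt$, and similarly for $T_0U$. Taking the two slopes as integration variables, we obtain

$$\operatorname{avg}_\Omega\big(|T_0U|\,|T_kU|\big)\le\frac{C}{\ell H\theta^2}\Big(\iint|U|\,da\,dt\Big)^2\le\frac{CH}{\ell}\,(\mathbb E|U|)^2.\tag{4.9}$$

*Large and small coefficients.* Put

$$L_b=y_b1_{\{|y_b|>\tau\}},\qquad S_b=U_b-L_b,\qquad \varepsilon^2=\ell^{-1}\sum_b\mathbb ES_b^2.$$

One has $\sum_b\mathbb EL_b^2\le\sum_b\mathbb Ey_b^2\le\ell$. By (4.5),

$$\sum_b(\mathbb E|L_b|)^2\le\tau^{-2}\sum_b(\mathbb Ey_b^2)^2\le\frac{2\pi\ell}{\tau^2\eta\theta H}.$$

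Insert $U_b=L_b+S_b$ in (4.7). Bound the product of the two large parts by (4.9), and the other products by (4.8) and Cauchy–Schwarz. The result is

$$c\le C(\varepsilon+\varepsilon^2)+\frac{C}{\tau^2\eta\theta}.$$

If $\tau^2\eta\theta$ is large enough, then $\varepsilon^2\ge4c_1$ for a constant $c_1$ independent of $\eta$. On the other hand,

$$\varepsilon^2\ell\le2\eta\ell+2\sum_b\mathbb E\min(y_b^2,\tau^2).$$

For $\eta\le c_1$, this gives (4.6). □

## 5 Lower Bound for Dictionaries

A dictionary can encode the slope of one strip. We therefore use an edge with more independent pieces than there are geometric bits, and show that a given frame approximates it well only with exponentially small probability.

We use the following consequence of Talagrand's inequality [16]; see [10, Chapter 4]. Let $F$ be a measurable function of $n$ independent variables. Suppose that for each $x$ there are weights $w_i\ge0$ with $\sum w_i^2\le L^2$ such that $F(x)-F(y)\le\sum_{i:x_i\ne y_i}w_i$ for all $y$. Then

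$$\mathbb P\big(|F-\operatorname{med}F|\ge t\big)\le4e^{-t^2/(4L^2)}.\tag{5.1}$$

PROPOSITION 5.1 *Let $J\subset[\frac14,\frac34]$ be an interval and let $d\le\frac14$, with $|J|,d\ge1/Q$. Let $\gamma_0$ be continuous and equal to $\frac12$ on $J$. Let $M,B\ge1$, and let $\mathcal D$ consist of at most $2^B$ frames split at every scale $2^j\le1$. There is a smooth $\gamma_1$ supported in $J$, with $\|\gamma_1\|_{\mathrm C^\alpha}\le d$, such that*

$$e_M(f_{\gamma_0+\gamma_1},\mathcal D)^2\ge c\,\frac{B^{1-\alpha}}{M+B}.$$

PROOF: The proof uses a constant $c_2$, which is a small absolute multiple of $c_1$ specified by (5.3) below. Fix $\eta=\min(c_1,c_2/144,1/4)$.

*Parameters.* Choose successively

$$n=\lceil C_1B\rceil,\qquad\theta=c_3n^{1-\alpha},\qquad N=2^{-j}\in\Big[C_2\frac{M+n}\theta,\ 2C_2\frac{M+n}{\theta}\Big),$$

with $C_1$ large, $c_3$ small and $C_2$ large. Put

$$\ell=\lfloor N|J|/(2n)\rfloor,\qquad H=\lceil2C\theta\ell\rceil,\qquad\tau^2=C/(\eta\theta),$$

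where $C\ge2\pi$ is the constant of Lemma 4.4. For large $C_2$ the hypotheses of that lemma hold, and

$$\theta\ell\ge1,\qquad n\ell\ge N|J|/4,\qquad2M\tau^2\le c_2n\ell.\tag{5.2}$$

We work in the coordinates $X=Nx$. The frames are transported by the unitary dilation and become split at the scale $1$. The images keep their gray levels, so their squared errors are multiplied by $N^2$.

*Random edges.* Choose $n$ disjoint intervals $[p_i,p_i+\ell)\subset NJ$ with integer endpoints. Let $0\le\chi\le1$ be smooth, supported in $(0,1)$ and equal to $1$ on $[\eta,1-\eta]$, with $\|\chi^{(k)}\|_\infty=O_k(\eta^{-k})$.

Take independent $z_i=(a_i,t_i)$ as in Section 4.3, and independent fair bits $\epsilon_i\in\{0,1\}$. On the $i$th interval, replace the edge by

$$X_2=\frac N2+\chi\Big(\frac{X_1-p_i}{\ell}\Big)\big(a_i(X_1-p_i)+t_i+\epsilon_i\big).$$

Call the resulting image $f_{z,\epsilon}$. In the original coordinates, the perturbation has $\mathrm C^\alpha$ norm at most

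$$C\,\frac{\theta\ell}{N}\Big(\frac N\ell\Big)^\alpha\le C\theta n^{\alpha-1}\le d,$$

provided that $c_3$ is small.

Let $\epsilon'$ be an independent copy of $\epsilon$ and put $\sigma_i=\epsilon_i-\epsilon_i'$. Let $u_i$ and $v_i$ be the translates of $u_{z_i}$ and $v_{z_i}$ by the integer vector $(p_i,N/2)$. Lemma 4.4 applies to each $v_i$, since Definition 4.1 is invariant under integer translations.

Above the $i$th interval, $f_{z,\epsilon}-f_{z,\epsilon'}$ is $\sigma_i$ times the indicator of a set of vertical thickness at most $1$. This indicator equals $u_i$ wherever $\chi=1$, so it is within $2\sqrt{\eta\ell}$ of $u_i$. Hence

$$Y=\sum_i\sigma_iv_i\qquad\text{satisfies}\qquad\|f_{z,\epsilon}-f_{z,\epsilon'}-Y\|\le3\sqrt{\eta n\ell}.$$

*Mean error in one frame.* Fix $\mathcal B\in\mathcal D$ and $b\in\mathcal B$. The variables $\Xi_i=\sigma_i\langle v_i,b\rangle/\tau$ are independent and symmetric. By (4.5), $\sum_i\mathbb E\Xi_i^2\le1$.

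For $0\le\nu\le1$, let $q_i=\mathbb E(1-\cos\nu\Xi_i)$. Then $\sum q_i\le\frac12$, and

$$\mathbb E\Big(1-\cos\Big(\nu\sum_i\Xi_i\Big)\Big)=1-\prod_i(1-q_i)\ge\frac12\sum_iq_i.$$

Integrate over $\nu\in[0,1]$, and use that $1-(\sin x)/x$ is comparable to $\min(x^2,1)$. Since $\mathbb P(\sigma_i\ne0)=\frac12$, summing over $b$ and applying (4.6) gives

$$\sum_b\mathbb E\min\big(\langle Y,b\rangle^2,\tau^2\big)\ge2c_2n\ell,\tag{5.3}$$

where $c_2$ is an absolute multiple of $c_1$. Removing $2M$ terms lowers the sum by at most $2M\tau^2$. By (5.2), the variable

$$\Delta=\frac{e_{2M}(Y,\mathcal B)^2}{n\ell}$$

therefore satisfies $\mathbb E\Delta\ge c_2$.

*Concentration.* Let $F_m(Y)$ be the $\ell^2$ norm of the $m$ largest coefficients of $Y$, so that $n\ell\Delta=F_\infty(Y)^2-F_{2M}(Y)^2$. Each $F_m$ is a seminorm bounded by the $\mathrm L^2$ norm. For a given $Y$, the Hahn–Banach theorem provides $g$ with

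$$\|g\|\le1,\qquad F_m(Y)=\langle Y,g\rangle,\qquad F_m(Y')\ge\langle Y',g\rangle\ \text{ for all }Y'.$$

Changing $(z_i,\epsilon_i,\epsilon'_i)$ changes $\langle Y,g\rangle$ by at most $2\sqrt\ell\,\|g\|_{\mathrm L^2([p_i,p_i+\ell)\times\mathbb R)}$. Thus (5.1) applies with $L=2\sqrt\ell$.

Both seminorms are at most $\sqrt{n\ell}$. Consequently there is a number $\Delta_*$ such that

$$\mathbb P(|\Delta-\Delta_*|\ge4t)\le8e^{-nt^2/16}\qquad\text{for all }t>0.$$

In particular $|\mathbb E\Delta-\Delta_*|=O(n^{-1/2})$. For large $C_1$ it follows that

$$\mathbb P(\Delta\le c_2/2)\le8e^{-cn}<4^{-B}.\tag{5.4}$$

*Selection of the frame.* Suppose that $e_M(f_{z,\epsilon},\mathcal D)\le\frac18\sqrt{c_2n\ell}$ for all $(z,\epsilon)$. Then one frame $\mathcal B$ achieves this bound on a set of probability at least $2^{-B}$. By Jensen's inequality, applied after conditioning on $z$, both $(z,\epsilon)$ and $(z,\epsilon')$ lie in this set with probability at least $4^{-B}$. On that event, (2.3) gives

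$$e_{2M}(Y,\mathcal B)\le\tfrac14\sqrt{c_2n\ell}+3\sqrt{\eta n\ell}\le\tfrac12\sqrt{c_2n\ell},$$

which contradicts (5.4).

In the original coordinates, some image therefore has a squared error of at least

$$\frac{c_2n\ell}{64N^2}\ge\frac cN\ge c\,\frac{B^{1-\alpha}}{M+B}.\qquad\square$$

## 6 Best Hierarchical Basis Approximation

### 6.1 Minimax Error

Propositions 4.2 and 5.1, with $J=[\frac14,\frac34]$, $d=\frac14$ and $\gamma_0=\frac12$, prove the following theorem.

THEOREM 6.1 *Let $\alpha>1$ and assume (2.1). Suppose that $K=1$ or that $\phi$ is not band-limited. There is $c>0$, depending only on $\alpha$, $\kappa$, $K$ and the wavelets, with the following property. For all $M,B\ge1$ and every dictionary $\mathcal D$ of at most $2^B$ frames of span $K$ satisfying (2.2),*

$$\sup_{f\in\mathcal H^\alpha}e_M(f,\mathcal D)^2\ge c\,\frac{B^{1-\alpha}}{M+B}.$$

*If $\phi$ and $\psi$ are compactly supported and Hölder continuous, one can take $c=2^{-C_0K}$ with $C_0$ independent of $K$.*

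For these last wavelets, mixing $o(\log M)$ consecutive scales thus gains at most a factor $M^{o(1)}$.

The proof uses Definition 4.1 only at one fine scale, and only for $2^jm\in[\frac14,\frac34]^2$. It uses the lower frame bound only for functions supported in this square. It therefore also applies to bases built on the boundary-adapted wavelets of [3], which is the setting of [12].

Under regularity assumptions of the kind used in [12], the bound is attained.

THEOREM 6.2 *Let $\alpha>1$. Suppose that $\phi$ and $\psi$ are compactly supported and $\mathrm C^\alpha$, and that $\psi$ has at least $\alpha+1$ vanishing moments. There is $C$ such that, for all $K\ge1$ and $1\le B\le M$,*

$$2^{-CK}\,\frac{B^{1-\alpha}}{M}\le E_K(M,B)\le C\,\frac{B^{1-\alpha}}{M}.$$

PROOF: The lower bound follows from Theorem 6.1. The upper bound rests on the next lemma, proved in Appendix A.

LEMMA 6.3 *Under the hypotheses of Theorem 6.2, there is an integer $C$ with the following property. For all integers $1\le n\le M$, some dictionary $\mathcal D$ of at most $2^{Cn}$ orthonormal bases of span $1$ satisfies*

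$$\sup_{f\in\mathcal F^\alpha}e_{CM}(f,\mathcal D)^2\le C\,n^{1-\alpha}M^{-1}.$$

*For $n=1$, the wavelet basis alone satisfies this bound.*

If $B\ge C$, apply the lemma with $\lfloor B/C\rfloor$ and $\lfloor M/C\rfloor$ in place of $n$ and $M$. If $B<C\le M$, use the wavelet basis. If $M<C$, it suffices that $\mathcal F^\alpha$ is bounded in $\mathrm L^2$. □

### 6.2 Rates for Individual Images

In the main theorem of [12], the constant may depend on the image. This freedom does not reduce the geometric budget.

COROLLARY 6.4 *Assume the hypotheses of Theorem 6.1, with $K$ and $\kappa$ fixed, and let $1<\beta\le\alpha$. For each $M$, let $\mathcal D_M$ contain at most $2^{B_M}$ frames of span $K$, where $B_M\ge1$. If every $f\in\mathcal H^\alpha$ satisfies $e_M(f,\mathcal D_M)^2=O_f(M^{-\beta})$, then*

$$\liminf_{M\to\infty}\ B_M\,M^{-(\beta-1)/(\alpha-1)}>0.$$

PROOF: Otherwise there is a subsequence along which $B_M\le M$ and $M^{\beta-1}B_M^{1-\alpha}\to\infty$. Choose disjoint intervals $J_1,J_2,\dots$ in $[\frac14,\frac34]$, and start from the constant edge $\frac12$.

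At step $m$, fix $d_m\le2^{-m-2}$ and apply Proposition 5.1 to $J_m$, $d_m$ and the current edge, increasing $Q$ as needed. For $M_m>M_{m-1}$ far enough along the subsequence, this produces an image $f^{(m)}$ with

$$e_{M_m}(f^{(m)},\mathcal D_{M_m})\ge2mM_m^{-\beta/2}.$$

Since $\|f_\gamma-f_{\gamma'}\|^2\le\|\gamma-\gamma'\|_\infty$, the later numbers $d_i$ can be chosen so small that the limit $f\in\mathcal H^\alpha$ satisfies $\|f-f^{(m)}\|\le mM_m^{-\beta/2}$ for all $m$. Then $e_{M_m}(f,\mathcal D_{M_m})^2\ge m^2M_m^{-\beta}$, a contradiction. □

## 7 Band-Limited Wavelets

For $K=1$, Theorem 6.1 includes band-limited wavelets such as Meyer's. Their exclusion for general $K$ is necessary.

PROPOSITION 7.1 *Assume (2.1) and let $\alpha\ge2$. A frame $\mathcal B$ of finite span such that $\sup_{f\in\mathcal H^\alpha}e_M(f,\mathcal B)^2=o(M^{-1})$ exists if and only if $\phi$ is band-limited.*

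PROOF: Necessity follows from Theorem 6.1.

Conversely, suppose that $\hat\phi$ is supported in $(-2^k\pi,2^k\pi)$ with $k\ge1$. We first recall why $\hat\psi$ vanishes near $0$, a known property [8]. Iterating the refinement equation gives

$$\hat\phi\big(2^k(\omega+2\pi l)\big)\,\hat\phi(\omega)=\hat\phi(\omega+2\pi l)\,\hat\phi(2^k\omega).$$

For small $\omega$ and $l\ne0$, this forces $\hat\phi(\omega+2\pi l)=0$. By orthonormality $|\hat\phi|=1$ near $0$, and so $\hat\psi=0$ there. The spectrum of $W_j$ is thus contained in an annulus $c2^{-j}\le|\xi|\le C2^{-j}$.

The curvelets of [2] form a Parseval frame. Each has its spectrum in a fixed disc or in an annulus with a bounded ratio of radii. This frame therefore has finite span, as does any fixed translate and dilate of it.

It is proved in [2] that the $m$th largest curvelet coefficient of $g1_\Omega$ is $O(m^{-3/2}\log^{3/2}m)$. The bound is uniform when $g$ is compactly supported in the unit square, $\Omega$ is a star-shaped subset of this square, and both $g$ and the radius function of $\Omega$ have bounded second derivatives.

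The edges of $\mathcal H^\alpha$ can be closed into such star-shaped curves outside the support of $g_*$. After a fixed translation and dilation of the frame, we obtain $e_M^2=O(M^{-2}\log^3M)$ uniformly on $\mathcal H^\alpha$. □

## Appendix A: Proof of Lemma 6.3

Constants now depend on $\alpha$, $A$ and the wavelets. The bases below differ from those of [12] in three respects: one coarse flow serves all scales, the Alpert subdivision starts from thin bands of prescribed length, and the polynomial degree is higher.

Set

$$\theta=n^{1-\alpha},\qquad D=\frac\theta M,\qquad\nu_1=\frac1{2\alpha+1/2},\qquad\nu_2=\frac1{2\alpha+3/2}.$$

The target squared error is $O(D)$, and $M^{-\alpha}\le D\le n^{-\alpha}$. The exponents satisfy

$$\nu_2<\nu_1<\frac1{2\alpha},\qquad(2\alpha+2)\nu_2>1,\qquad\nu_2=\nu_1(1-\nu_2).\tag{A.1}$$

Fix a scale $\delta=2^j\le1$ and an orientation, and put $w=\max(s,\delta)$. The wavelet coefficient located at $x\in\delta\mathbb Z^2$ equals $\delta F(x)$, where

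$$F(x)=\int\tilde f(x+y)\,k(y)\,dy.$$

Here $k$ is the correlation of $h$ with the wavelet of scale $\delta$, normalized by $\delta^{-2}$. It is supported in a disc of radius $C_0w$. Its $\mathrm C^\alpha$ seminorm is $O(w^{-2-\alpha})$, as one sees by placing the derivatives on the wider factor. Its derivatives of order $i<\alpha$ are therefore $O(w^{-2-i})$.

We call $x$ an *edge point* if it lies within $C_0w$ of an arc. There are $O(w\delta^{-2})$ edge points.

### A.1 Construction of the Bases

The geometric code records:

- the corners and the parameter intervals of the arcs, to precision $n^{-\alpha}$, and the orientation of each arc;
- the smallest power of two $\bar s\ge\max(s,n^{-\alpha})$;
- for each arc, a function $\tilde\gamma_i$ with $\|\tilde\gamma_i\|_{\mathrm C^\alpha}\le A$ and $|\gamma_i-\tilde\gamma_i|\le n^{-\alpha}$ on a large fixed interval.

By the theorem of Kolmogorov and Tikhomirov [9], a $\mathrm C^\alpha$ ball on an interval has a uniform $n^{-\alpha}$-net of cardinality $2^{O(n)}$. There are thus at most $2^{Cn}$ codes. Interpolation between the uniform and $\mathrm C^\alpha$ norms [7] gives

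$$|\gamma_i'-\tilde\gamma_i'|\le C\theta.\tag{A.2}$$

Let $\tilde Z$ and $\tilde\Gamma_i$ be the coded corners and arcs, and put $\varrho=\delta+\bar s$. For $\delta\ge D$, a lattice point $x$ is *attached* to the arc $i$ if

$$\operatorname{dist}(x,\tilde\Gamma_i)\le C_1\varrho\qquad\text{and}\qquad\operatorname{dist}(x,\tilde Z)\ge C_2\varrho.$$

Choose $C_1$ so that the first condition holds for all points within $C_0w$ of $\Gamma_i$. Then choose $C_2$ so that the disc of radius $C_0w$ around an attached point lies in $U_i$. A point is then attached to at most one arc, and unattached edge points lie within $C_2\varrho$ of $\tilde Z$.

Group the points attached to an arc into *cells*

$$m\lambda\le x_1<(m+1)\lambda,\qquad l\delta\le x_2-\tilde\gamma_i(x_1)<(l+1)\delta,$$

where $m,l\in\mathbb Z$ and

$$\lambda=M^{-1}(\delta/D)^{\nu_1}\le M^{-1/2}.$$

Coordinates are exchanged for vertical arcs. If $\lambda\le\delta$, a cell has at most one point.

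Dyadic subdivision of the range of $x_2-\tilde\gamma_i(x_1)$ cuts a cell into bands of width $\mu=\delta,\delta/2,\dots$ Put $r=\lceil\alpha\rceil-1$ and $q=r(2r+1)$. The sequences that are polynomials in $x$ of degree at most $q$ on each band form nested spaces $\mathcal P_\mu$, of dimension $O(\delta/\mu)$.

On each cell, choose an orthonormal basis of sequences that contains a basis of every $\mathcal P_\mu$, and use it to recombine the wavelets of the cell. Leave all other wavelets unchanged. This defines an orthonormal basis of span $1$ that depends only on the code.

### A.2 Coarse Scales, Regular Points and Fine Scales

Keep all nonzero coefficients in $V_0$ and at the scales $\delta\ge M^{-1/2}$, where cells are single points. There are $O(M)$ of them.

Away from edge points, the vanishing moments give $|F|\le C\delta^\alpha$. The total energy of these coefficients at finer scales is $O(M^{-\alpha})=O(D)$.

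Now put

$$t_0=\max(s/D,1),\qquad\delta_0=D\,t_0^{1-\nu_2}.$$

At a scale $\delta\ge s$, the edge points have energy $O(\delta)$. For $\delta<s$, observe that $\nabla\tilde f$ is a measure of mass $O(s)$ on each square of side $2s$. Hence $\nabla f=(\nabla\tilde f)*h$ has $\mathrm C^\alpha$ seminorm $O(s^{-1-\alpha})$. With at least $\alpha+1$ vanishing moments, this gives $|F|\le C(\delta/s)^{\alpha+1}$. The edge points then have energy $O(s(\delta/s)^{2\alpha+2})$.

If $s\le D$, the sum of these energies over $\delta<\delta_0=D$ is $O(D)$. If $s>D$, the sum over $\delta<\delta_0$ is

$$O\big(Dt_0^{1-(2\alpha+2)\nu_2}\big)=O(D).$$

The remaining scales below $\delta_0$ can therefore be discarded.

The number of edge points at all scales $\delta\ge\delta_0$ is at most $CD^{-1}(1+t_0^{2\nu_2-1})\le C/D$. For $n=1$ this is $O(M)$, which proves the assertion about the wavelet basis.

### A.3 Intermediate Scales

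Let $\delta_0\le\delta<M^{-1/2}$ and $t=w/D\ge1$. Then $wt^{-\nu_2}\le\delta$, so there is a dyadic width $\mu\le\delta$ with

$$\tfrac12wt^{-\nu_2}<\mu\le wt^{-\nu_2}.$$

Write $\beta=\min(1,\alpha-1)$. We have

$$\lambda\theta+\lambda^\alpha+\lambda w^\beta\le C\mu.\tag{A.3}$$

Indeed, $\lambda\theta\le Dt^{\nu_1}$ and $\lambda^\alpha\le Dt^{\alpha\nu_1}$, and both are at most $Dt^{1-\nu_2}$. For the third term, $M^{-1}\le D^{1/\alpha}$ gives

$$\lambda w^{\beta-1}t^{\nu_2}\le D^{1/\alpha}t^{\nu_1+\nu_2}w^{\beta-1}\le w^{1/\alpha+\beta-1}\le1,$$

since $\alpha+1/\alpha\ge2$.

Keep the coefficients of the unattached edge points. In each cell that contains an edge point, keep the projection on $\mathcal P_\mu$.

*Polynomial approximation.* We claim that on each band of width $\mu$ there is a polynomial $P$ of degree at most $q$ such that

$$|F-P|\le C\big(\lambda^\alpha/w+(\mu/w)^{\alpha+1}\big).\tag{A.4}$$

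This is trivial if $\lambda\le\delta$. Otherwise $\mu\le\delta<\lambda$, and the band has diameter $O(\lambda)$. Drop the index of the arc. The term $g_0$ contributes $O(\delta^\alpha)$ to $F$, which is allowed by (A.4). The other term is

$$\int_{|y_1|\le C_0w}\int_{-\infty}^{v(x,y_1)}g_1(x+y)\,k(y)\,dy_2\,dy_1,\qquad v(x,y_1)=\gamma(x_1+y_1)-x_2.$$

Fix $x^*$ in the band and put $v^*=v(x^*,y_1)$. By (A.2) and (A.3),

$$|v-v^*|\le C(\mu+\lambda\theta+\lambda w^\beta)\le C\mu.$$

Split the inner integral at $v^*$. All Taylor polynomials below have degree $r$.

In the part below $v^*$, replace $g_1(x+y)$ by its Taylor polynomial in $x$ at $x^*$. The total error is $O(\lambda^\alpha)$.

In the part from $v^*$ to $v$, make three successive replacements:

1. Replace $g_1$ by its Taylor polynomial at $x^*+(y_1,v^*)$. The total error is $O(\lambda^\alpha)$.
2. Replace $k(y_1,\cdot)$ by its Taylor polynomial at $v^*$. The total error is $O((\mu/w)^{\alpha+1})$.
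3. Replace the upper limit $v$ by its Taylor polynomial in $x$ at $x^*$. The limit moves by $O(\lambda^\alpha)=O(\mu)$, over a range where the integrand is $O(w^{-2})$. The total error is $O(\lambda^\alpha/w)$.

The result is a polynomial in $x$ of degree at most $r(2r+1)$. This proves (A.4).

*Error.* On an interval of length $\lambda$, the function $\gamma-\tilde\gamma$ varies by $O(\mu)$. Each such interval thus carries $O(w/\delta)$ retained cells, all within $O(w)$ of the graph of $\gamma$. The retained cells contain $O(w\delta^{-2})$ points in total. By (A.4) and (A.1), their squared error is at most

$$CD\big(t^{2\alpha\nu_1-1}+t^{1-(2\alpha+2)\nu_2}\big)\le CD\,(\delta/D)^{-\epsilon}$$

for some $\epsilon>0$ depending on $\alpha$. The sum over scales is $O(D)$.

### A.4 Number of Coefficients

The retained cells at the scale $\delta$ use at most

$$\frac{Cw}{\lambda\mu}\le CM(\delta/D)^{-\nu_1}t^{\nu_2}$$

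coefficients. For $\delta\ge s$ one has $t=\delta/D$, and the sum over these scales is $O(M)$ because $\nu_2<\nu_1$. For $\delta_0\le\delta<s$ one has $t=t_0$, and the sum is

$$O\big(Mt_0^{\nu_2-\nu_1(1-\nu_2)}\big)=O(M).$$

The number of unattached edge points at the scale $\delta$ is at most

$$C\varrho w\delta^{-2}\le C(w^2+n^{-\alpha}w)\delta^{-2}.$$

Note that $n^{-\alpha}/D=M/n$. The scales $\delta\ge\max(s,D)$ contribute $O(\log(2/D)+M/n)=O(M)$. The scales $\delta_0\le\delta<s$ contribute

$$O\big(t_0^{2\nu_2}+(M/n)\,t_0^{2\nu_2-1}\big)=O(M),$$

since $t_0\le M^\alpha$ and $2\alpha\nu_2<1$.

Altogether, $O(M)$ coefficients give a squared error $O(D)$. □
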